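# The Price of a Unique Equilibrium in Machine-Learning Aided Peer Prediction

Claude

*Autonomous unpublished manuscript*

In information elicitation without verification, a principal buys labels that she cannot check. Peer prediction makes effort and honesty one equilibrium, but leaves another in which nobody works. Liu and Chen proposed scoring each worker against a classifier trained on the other workers' reports, and used it to exclude certain symmetric bad equilibria.

We determine what it takes to exclude all bad equilibria in their model, given that the principal knows which label is more common. The answer depends on what she may say about her data. If she may show some workers a short list of feature vectors, then for every class of VC dimension $d$, effort and honesty can be made the only behavior that survives two rounds of strict dominance. This needs no ground truth, only $O(d)$ re-assigned tasks, and payments within a constant factor of the cost of effort. If her data must stay confidential, the largest reward she has to offer is governed by statistical query complexity instead. We prove upper and lower bounds on this reward that match up to a factor $O(d)$, and the reward can be exponential in $d$.

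CCS Concepts: • **Theory of computation → Algorithmic mechanism design;** *Sample complexity and generalization bounds.*

## 1 INTRODUCTION

A principal who needs training data often pays workers for labels that she has no way to verify. Peer prediction rewards a worker by comparing his report with those of others, so that careful work is the best reply to careful work. Its central weakness is that careless work is also the best reply to careless work. If no one else looks at the tasks, a worker gains nothing by looking [11, 18].

Liu and Chen [14] brought a new resource to this problem. The principal holds a feature vector for every task, and she can score a report against a classifier trained on other reports. Most tasks then need only one worker. Their stated ideal was to remove the low-quality equilibria as well. Their results cover common permutations of the labels and symmetric uninformative strategies other than the fair coin. The fair coin, partly informative strategies and asymmetric profiles remain. The difficulty is circular: a classifier gives workers a reason to work only after some of them have worked.

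We show how to break this circle and what it costs. Let $c$ be the cost of effort and $d$ the VC dimension of the concept class.

1. **Learnability suffices for uniqueness** (Theorem 4.1). One mechanism makes effort and honesty the unique outcome of two rounds of strict dominance, for every admissible distribution. Each worker reports one label, may have his own unknown error rates, and is paid $O(c)$. Only $O(d)$ tasks are assigned twice. The mechanism shows each of $O(d)$ workers a constant number of feature vectors.
2. **Under confidentiality, the price is statistical query complexity** (Theorems 6.1 and 7.1). A parameter $\kappa$ measures how well a test chosen in advance can detect dependence between features and labels. For a concept class, $1/\kappa$ is polynomially equivalent to the statistical query (SQ) dimension. With $\Theta(d)$ workers, the largest reward needed to exclude shirking by a margin proportional to $c$ is $c/\kappa$, up to a factor $O(\sqrt d)$ in either direction.
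3. **The gap can be exponential** (Corollary 6.2). Logarithmically long messages, task batches or disclosures do not close it.
4. **Workers need not know the distribution** (Theorem 8.1). It is enough that their common prior ranks some tasks as more likely to be positive than others. Without this, shirking is always an equilibrium.

Two ideas drive the mechanisms. The first is that of two random lists of tasks, one is more positive than the other by chance. This gives a constant fraction of the workers a reason to work whatever the others do. The second is a training objective in which the workers' strategies enter only through a sum of squares. Misreporting can weaken this objective but cannot reverse it.

Section 2 gives the model and Section 3 the tools. Section 4 presents the main mechanism, and Section 5 analyzes its learner. Sections 6 and 7 give the lower and upper bounds for confidential data. Section 8 treats uncertain workers, and Section 9 concludes.

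### 1.1 Related work

Peer prediction began with Miller et al. [16]. Multi-task mechanisms make truth-telling a best-paid equilibrium [3], or a best reply to every strategy that treats tasks alike [12]. The surrogate scoring rules of Liu et al. [15] are the closest predecessor of our learner. They identify error rates from third-order agreement and knowledge of the majority label, and we borrow this use of a third moment. In all these mechanisms, effort earns nothing when the others are uninformative. Kong and Schoenebeck [13] show that relabeling equilibria are unavoidable if the family of priors is closed under relabeling.

Uniqueness is attainable with trusted evaluations [4, 7], which we do not have. Yu and Zhang [20] use cheap signals sampled by the principal to make truth-telling a strict and welfare-maximizing equilibrium. They do not make it the only one.

Giving some agents a dominant strategy so that the rest follow is a known device in contract theory [19], including with private random contracts [8]. Rahman [17] motivates a monitor by testing him on the principal's secret randomization, and our two lists are a test of this kind. In those works the principal knows the environment. Ours does not know which answer to her test is the honest one.

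The SQ dimension is due to Blum et al. [1], and Feldman [6] characterizes SQ complexity in general. Our lower bound uses their method of comparison with an uninformative distribution. It handles several tasks per worker by a hybrid argument like that of Blum et al. [2]. We know of no earlier link between SQ complexity and the removal of bad equilibria in peer prediction.

## 2 PROBLEM FORMULATION

Tasks $(x,y)\in\mathcal X\times\{-1,+1\}$, with $\mathcal X\subseteq\mathbb R^m$, are drawn independently from a distribution $D$ with feature marginal $\mu$. The principal sees the features and never sees a true label. Write
$$\eta_D(x)=\mathbb E[y\mid x],\qquad \operatorname{cov}_D(g)=\operatorname{Cov}(g(x),y).$$

She knows a class $\mathcal F$ of $\pm1$-valued functions with VC dimension $d\ge1$, and constants $\beta,\delta,\Delta\in(0,1)$. We call $D$ *admissible* if:

1. $\operatorname{cov}_D(f^*)\ge\Delta$ for some $f^*\in\mathcal F$;
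2. $\mathbb E[y]\ge\beta$.

Condition (1) follows from the ML elicitability conditions of [14]. Indeed, let $P_\pm$ be the class probabilities. If $f^*$ has error at most $1/2-\Delta'$ and class-conditional errors $e_\pm\le1/2$, then
$$\operatorname{cov}_D(f^*)=4P_+P_-(1-e_+-e_-)\ge4P_+P_-\Delta'.$$
Condition (2) replaces their known prior. It says that there is a known majority label, which we name $+1$.

Asymptotic notation hides dependence on $\beta,\delta,\Delta$ only. We make the usual measurability assumptions.

### 2.1 Agent model

Each of $N$ risk-neutral workers receives one task. At cost $c>0$, worker $i$ observes a label $\tilde y_i$. It differs from the true label $y_i$ with probability $p_{i,+}$ if $y_i=+1$, and $p_{i,-}$ if $y_i=-1$. Given the true labels, errors are independent of each other and of the features. We assume
$$\delta_i:=1-p_{i,+}-p_{i,-}\ge\delta.$$
Without effort he observes a fair coin.

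An *action* is an effort decision together with a map from the observation to a report $\hat y_i$. The *diligent* action is to exert effort and report the observation.

As in the strategy model of [14], a worker learns nothing from his task except this observation. In particular, he cannot read its feature vector, which one may think of as metadata held by the principal. Until Section 8, workers know $D$.

### 2.2 The principal's design objective

A mechanism assigns tasks, possibly at random but independently of their features. It may send each worker a private *briefing* before he acts. It then makes nonnegative payments that depend on the features, the reports and its own coins. It may also draw feature vectors that it does not assign. A mechanism is *confidential* if the briefings are independent of the tasks.

A strategy selects an action, possibly at random, for each briefing.

**Definition 2.1.** A mechanism *fully elicits* a family of distributions if, for each member and all permitted error rates, the diligent action is the only one, for every worker and briefing, that survives iterated elimination of strictly dominated actions.

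Diligence is then the unique Bayesian Nash equilibrium (BNE), counting mixed and asymmetric profiles.

## 3 OUR APPROACH

### 3.1 Scoring functions and reference answers

Any action gives $\mathbb E[\hat y_i\mid y_i]=a_i+s_iy_i$ for some $a_i$ and some *slope* $s_i$. The diligent action has slope $\delta_i$. Every other action has slope $0$ or $-\delta_i$.

A *reference* is a random variable $\rho\in[-1,1]$ that has mean zero and is independent of the worker's observation given $y_i$. Its *edge* is $e=\mathbb E[\rho y_i]$. To pay with *stake* $B$ and reference $\rho$ is to pay
$$B(1+\hat y_i\rho)/2.$$

We will divide workers into independent teams. A worker's stake and the rule defining his reference will be determined by his briefing and by other teams' data. Means and edges are conditional on both. His *incentive* at a briefing is $I=\mathbb E[Be]$, averaged over the other teams' data.

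**Lemma 3.1.** *If $I\ge4c/\delta$, the diligent action gives at least $c$ more expected utility than any other action.*

*Proof.* Since $\rho$ has mean zero, $\mathbb E[\hat y_i\rho]=s_ie$. The expected payment is therefore $\mathbb E[B]/2+s_iI/2$. The second term is at least $2c$ for the diligent action and at most zero for the others. ∎

### 3.2 Statistical query complexity

Let $\mathcal D$ be a family of admissible distributions with a common marginal $\mu$. Define
$$\kappa=\kappa(\mathcal D)=\sup_{\phi}\ \inf_{D\in\mathcal D}\ \|\operatorname{cov}_D(\phi)\|,$$
where $\phi$ ranges over maps from $\mathcal X$ into the unit ball of a Euclidean space of any finite dimension.

Allowing separable Hilbert spaces does not change $\kappa$. Truncating $\phi$ to its first $q$ coordinates changes each covariance by at most $2\mathbb E_\mu\|\phi-\phi_{\le q}\|$, which tends to zero independently of $D$.

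Suppose every $f\in\mathcal F$ has mean $\beta$ under $\mu$, and put $v=1-\beta^2$. The *SQ dimension* [1], in centered form, is the largest $S$ for which there are $f_1,\dots,f_S\in\mathcal F$ with $|\operatorname{Cov}(f_j,f_k)|\le v/S$ whenever $j\ne k$.

**Lemma 3.2.**

*(a) Every such family $\mathcal D$ satisfies $2^{-O(d)}\le\kappa\le1$.*

*(b) For the family given by $y=f(x)$, $f\in\mathcal F$,*
$$\frac{v}{(S+1)\sqrt S}\le\kappa\le\sqrt{\frac{2v}{S}}.$$

*Proof.* (a) The upper bound is Cauchy–Schwarz. By Haussler's theorem [9], $\mathcal F$ has an $L^1(\mu)$ net $g_1,\dots,g_q$ of radius $\Delta/4$ with $q\le(C/\Delta)^d$, where $C$ is absolute. For each $D$, some $g_j$ has covariance at least $\Delta/2$. Take $\phi=(g_1,\dots,g_q)/\sqrt q$.

(b) Take $f_1,\dots,f_S$ as in the definition. Their covariance matrix has absolute row sums, and hence operator norm, at most $2v$. Applying this to each coordinate of $\phi$ gives
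$$\sum_j\|\operatorname{Cov}(\phi,f_j)\|^2\le2v\,\mathbb E\|\phi\|^2\le2v.$$
This proves the upper bound.

For the lower bound, take a maximal subset of $\mathcal F$ whose pairwise covariances are at most $v/(S+1)$ in absolute value. It has at most $S$ members, and every $f\in\mathcal F$ has absolute covariance above $v/(S+1)$ with one of them. Use its members, divided by $\sqrt S$, as the coordinates of $\phi$. ∎

## 4 MECHANISM AND RESULTS FOR FULL ELICITATION

### 4.1 When is a concept class fully elicitable?

**Theorem 4.1.** *There is $N_0=O(d)$ such that, for every $N\ge N_0$, one mechanism fully elicits all admissible distributions in two rounds of elimination. Every payment is $O(c)$. Only $O(d)$ tasks are assigned twice, and the rest once. Only $N_0$ workers are briefed, each with $O(1)$ feature vectors.*

The principal does not need to know $\mu$. A standard no-free-lunch argument shows that the dependence on $d$ is necessary, even to make diligence one equilibrium.

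**Proposition 4.2.** *Let $\Delta\le(1-\beta^2)/2$ and let $d$ be sufficiently large. Suppose payments lie in $[0,B]$, at most $K$ workers share a task with someone, and diligence is a BNE for every admissible distribution. Then $c\le B(K/N+3N/d)$.*

*Proof.* Clearly $c\le B$, so assume $N\le d/2$. Let $\mu$ be uniform on $d$ shattered points. Label a uniformly random set of $\lceil(1+\beta)d/2\rceil$ of them positive and the rest negative. For large $d$, each resulting distribution is admissible.

Some worker shares his task with probability at most $K/N$. Except with probability $K/N+N/d$, no other worker has his feature vector. In that case, given all features and the other workers' true labels, the law of his own label is within $2N/d$ of its marginal in total variation.

He can shirk and report an independent draw from the marginal law of his observation. Averaged over the labeling, this loses at most $B(K/N+3N/d)$ in payment, and it saves $c$. ∎

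Thus payments of $O(c)$ with a vanishing fraction of shared tasks require $\Omega(d)$ workers. By Theorem 4.1, $O(d)$ workers can start a mechanism that gives uniqueness for any number of others.

### 4.2 Main Mechanism

Fix the constants
$$\alpha=\frac{\beta\delta^2\Delta}{4096},\qquad n=\left\lceil\frac4\alpha+\frac2{\Delta^2}\right\rceil.$$

A *team* has $6n$ workers. They are seated in $n$ rows of six, uniformly at random and in secret. In each row, seats 1 and 2 share a fresh task, and seats 3 to 6 each get a fresh task of their own.

Let $x^0$ be an unassigned feature vector. For $g:\mathcal X\to[-1,1]$, define
$$\rho_i(g)=\begin{cases}0&\text{if $i$ is in seat 5 or 6},\\ \big(g(x_i)-g(x^0)\big)/2&\text{otherwise}.\end{cases}$$
This is a reference. Its edge is $\operatorname{cov}_D(g)/3$ for a team member and $\operatorname{cov}_D(g)/2$ for a worker outside the teams.

**Definition 4.3.** Let $0<\tau\le\Delta/4$. A *$\tau$-starter* for a family gives each team, independently, one briefing shared by its members and a reference for each member. It must satisfy two conditions.

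- The briefing depends only on fresh coins and on the features in that team's seats 5 and 6.
- For each $D$ in the family, with probability at least $1/32$ over the briefing, all members' references have edge at least $\tau$. We call such a briefing *primed*.

The principal does not know which briefings are primed.

> **MECHANISM 1: Teams with a starter**
>
> Set $B_0=8c/(\delta\tau)$ and $B_1=32c/(\delta\Delta)\le B_0$.
>
> 1. Form and seat $J$ teams. Give each remaining worker a fresh task.
> 2. Brief the teams using the starter, and collect all reports.
> 3. For each team, run the learner (Mechanism 3) on the other teams' data.
>    - If it returns $\hat f$, pay each member with stake $B_1$ and reference $\rho_i(\hat f)$.
>    - Otherwise, pay him with stake $B_0$ and his starter reference.
> 4. Pay each remaining worker with stake $B_1$ and reference $\rho_i(\hat f)$, using the classifier returned for team 1. Pay nothing if there is none.

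Section 5 proves the following guarantee for the learner.

**Lemma 4.4.** *There is an absolute constant $C$ with the following property. Let $J\ge C(d+\log(1/\zeta))/\alpha^2$. Fix an admissible $D$, any strategy profile, and a team to be left out. With probability at least $1-\zeta$, both of the following hold.*

*(a) If the learner returns $\hat f$, then $\operatorname{cov}_D(\hat f)\ge3\Delta/4$.*

*(b) If the expected fraction of the other teams that are wholly diligent is at least $1/128$, the learner returns a classifier.*

**Theorem 4.5.** *Given a $\tau$-starter for a family, choose $J$ as in Lemma 4.4 with $\zeta=\tau/4$. Then Mechanism 1 fully elicits the family in two rounds. In any profile without effort, some worker can gain at least $c/32$ by deviating. In the unique equilibrium, each worker's expected payment is at most $34c/(\delta\Delta)$.*

**Intuition:** A primed worker is scored either by a good classifier or by a good starter reference, so he works regardless of the others. The primed teams supply enough data to train a classifier. That classifier then replaces the starter references of the other teams, including those that would have rewarded lying.

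*Proof.* *First round.* Consider a worker with a primed briefing, facing arbitrary strategies. On the event of Lemma 4.4, either $B=B_1$ and $e\ge\Delta/4$, or $B=B_0$ and $e\ge\tau$. In both cases $Be\ge8c/\delta$. Outside that event, $Be\ge-B_0$. The other teams' data are independent of his briefing, so
$$I\ge(1-\zeta)\frac{8c}{\delta}-\zeta\frac{8c}{\delta\tau}\ge\frac{4c}{\delta}.\tag{1}$$
By Lemma 3.1, diligence strictly dominates every other action, by at least $c$. Briefings are primed with probability at least $1/32$, which gives the claimed gain of $c/32$.

*Second round.* In every remaining profile, each team is wholly diligent with probability at least $1/32$. Consider any worker at any briefing. By Lemma 4.4, with probability at least $1-\zeta$ he has stake $B_1$ and edge at least $\Delta/4$. So (1) holds again, and only diligence survives.

In equilibrium, the stake $B_0$ is used with probability at most $\zeta$. The expected payment is therefore at most $B_1+\zeta B_0\le34c/(\delta\Delta)$. ∎

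It remains to supply a starter.

> **MECHANISM 2: Two lists**
>
> Show the team the features $z_1,\dots,z_n$ in its seats 5 and the features $z'_1,\dots,z'_n$ in its seats 6. A member's starter reference is $+1$ if he is in a seat 5, $-1$ if he is in a seat 6, and $0$ otherwise.

**Lemma 4.6.** *Mechanism 2 is a $\tau$-starter for all admissible distributions, with $\tau=\Delta/(6\sqrt n)$.*

*Proof.* The seating is uniform and independent of the lists. So the reference has mean zero and edge $X/(6n)$, where
$$X=\sum_{k=1}^n\big(\eta_D(z_k)-\eta_D(z_k')\big).$$
The summands are independent, symmetric and bounded by 2 in absolute value. Their variance is
$$\sigma^2=2\operatorname{Var}(\eta_D)\ge2\operatorname{cov}_D(f^*)^2\ge2\Delta^2.$$
Since $n\sigma^2\ge4$,
$$\mathbb E X^4\le4n\sigma^2+3n^2\sigma^4\le4(\mathbb EX^2)^2.$$
The Paley–Zygmund inequality gives $\Pr(X^2\ge n\sigma^2/2)\ge1/16$. By symmetry, $X\ge\Delta\sqrt n$ with probability at least $1/32$. ∎

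*Proof of Theorem 4.1.* Combine Theorem 4.5 and Lemma 4.6. Both $n$ and $\tau$ are constants, so $J=O(d)$ and $B_0=O(c)$. There are $N_0=6nJ$ team members and $nJ$ shared tasks. ∎

**Remark 4.7.** The briefings may also be made public. By a Chernoff bound, at least $J/64$ teams are primed except with probability $e^{-J/256}$. The proof of Lemma 4.4 applies conditionally on all briefings. Hence, for $J\ge128$, the same two rounds succeed outside that exceptional event.

## 5 LEARNABILITY FROM ARBITRARY REPORTING STRATEGIES

The learner does not estimate anyone's error rates or strategy.

> **MECHANISM 3: The learner**
>
> 1. For each row of the $J-1$ given teams, let $x$ be the features of the shared task and $r_1,\dots,r_4$ the reports from seats 1 to 4. Draw a fresh unassigned $x'$, and set
> $$W(f)=\tfrac18\big(f(x')-f(x)\big)(r_1-r_3)(r_2-r_4).$$
> 2. Let $\overline W(f)$ be the average over these rows, and let $\hat f$ maximize it over $\mathcal F$.
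> 3. Return $\hat f$ if $\overline W(\hat f)\ge7\alpha$. Otherwise return nothing.

Step 2 is ordinary empirical risk minimization. Each row contributes either nothing or the two points $x,x'$ with opposite labels.

*Proof of Lemma 4.4.* *The mean.* Fix a team and condition on its briefing. Let $\bar a$ and $\bar s$ be the averages of its members' intercepts and slopes.

Suppose first that seats 1 to 4 of a row were filled by independent uniform draws from the team, with a repeated member acting as an independent copy. Let $y,y_3,y_4$ be the true labels of the three tasks. Given the tasks, the four reports are independent, and each has mean $\bar a+\bar s\cdot(\text{true label})$. Thus
$$\mathbb E[(r_1-r_3)(r_2-r_4)\mid\text{tasks}]=\bar s^2(y-y_3)(y-y_4)=\bar s^2\big(1-y(y_3+y_4)+y_3y_4\big).$$
The difference $f(x')-f(x)$ has mean zero, and its product with $y$ has mean $-\operatorname{cov}_D(f)$. The labels $y_3,y_4$ are independent of $(x,x',y)$. Therefore
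$$\mathbb E W(f)=\tfrac14\,\mathbb E[y]\,\bar s^2\operatorname{cov}_D(f).$$

Four independent draws contain a repeat with probability at most $6/(6n)$, and $|W|\le1$. So the actual seating changes this mean by at most $2/n\le\alpha/2$. Averaging over briefings and teams gives
$$\big|\mathbb E\overline W(f)-A\operatorname{cov}_D(f)\big|\le\frac\alpha2,\qquad A:=\frac{\mathbb E[y]}{4(J-1)}\sum_T\mathbb E[\bar s_T^2]\ge0.\tag{2}$$

*The deviation.* We use the standard VC bound [10, Section 8.3]: for any $k$ points and independent uniform signs,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_j\varepsilon_jf(x_j)\Big|\le C'\sqrt{dk}.$$

Fix a row number. The corresponding terms from different teams are independent, and each has the form $w\,(f(x')-f(x))/2$ with $w\in\{-1,0,1\}$. By symmetrization, the expected uniform deviation of their average is at most $2C'\sqrt{d/(J-1)}$. Averaging over row numbers gives the same bound for $\sup_f|\overline W(f)-\mathbb E\overline W(f)|$.

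One team changes this supremum by at most $2/(J-1)$. By McDiarmid's inequality and (2), for large enough $C$, with probability at least $1-\zeta$,
$$\sup_{f\in\mathcal F}\big|\overline W(f)-A\operatorname{cov}_D(f)\big|\le\alpha.\tag{3}$$

*The conclusions.* Assume (3). If $\hat f$ is returned, then $A\operatorname{cov}_D(\hat f)\ge6\alpha$, so $A>0$. Since $\hat f$ maximizes $\overline W$,
$$A\Delta\le A\operatorname{cov}_D(\hat f)+2\alpha\le\tfrac43A\operatorname{cov}_D(\hat f).$$
This proves (a).

A wholly diligent team has $\bar s\ge\delta$. Under the hypothesis of (b), $A\ge\beta\delta^2/512$, and so $\overline W(f^*)\ge A\Delta-\alpha\ge7\alpha$. ∎

## 6 UNINFORMATIVE STRATEGIES

Mechanism 2 discloses feature vectors. We now show that this cannot be avoided cheaply.

The lower bound allows more general mechanisms than those above. Each worker may receive up to $t$ distinct tasks, at effort cost $c$ each, and send any message from a finite set $M$. His briefing consists of a finite-valued coin $\omega_i$ and $b$ further bits. The coins are independent of the tasks but may be correlated across workers. The bits may depend on all the features.

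**Theorem 6.1.** *Let $\mathcal D$ be a family of admissible distributions with a common marginal. Suppose worker $i$'s payment lies in $[0,B_i]$, and put*
$$G=2t\kappa\sqrt{2^b\,|M|\sum_iB_i^2}.$$
*There are $D\in\mathcal D$ and a profile without effort from which no deviation raises a worker's expected payment by more than $G$.*

*If $b=0$ and all workers see the same coin, this profile is an exact equilibrium with probability at least $1-G^2/c^2$ over the coin.*

**Intuition:** When everyone else shirks, a worker's payment is a function of the features that does not depend on $D$. Effort pays only if this function correlates with the label. The mechanism is therefore limited to statistical queries chosen in advance.

*Proof.* Forbid effort. What remains is a finite Bayesian game, with briefings as types, whose payoffs depend only on $\mu$. Fix an equilibrium $\pi$ of this game.

Fix worker $i$, and add dummy tasks so that he has exactly $t$, with features $x_1,\dots,x_t$. For a coin value $w$, a string $h\in\{0,1\}^b$ and a message $r$, define
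$$g_{w,h,r}(x_1,\dots,x_t)=\mathbb E\big[\text{payment}_i\cdot\mathbb 1(i\text{ is told }h)\mid\omega_i=w,\ x_1,\dots,x_t\big],$$
where $i$ sends $r$ and the others follow $\pi$. These functions are nonnegative, do not depend on $D$, and sum over $h$ to at most $B_i$. Let $g^j_{w,h,r}$ be the average over $x_{j+1},\dots,x_t$. We regard it as a function of $x_j$ with parameters $x_{<j}$.

To bound the payment from a deviation, we may let the worker exert effort on every task and, for each $(w,h)$, send a deterministic message $r(\tilde y_1,\dots,\tilde y_t)$. Given his tasks' features, his observations are independent of everything else that determines his payment. His expected payment at coin $w$ is therefore
$$\sum_h\mathbb E\big[g_{w,h,r(\tilde y)}(x_1,\dots,x_t)\big].$$

Fix $w$ and $h$. Let $H_j$ be the corresponding summand when $\tilde y_{j+1},\dots,\tilde y_t$ are replaced by independent copies. Then $H_t$ is the actual summand. In $H_0$ the message can be generated without effort, so $H_0$ is at most the corresponding summand under $\pi$.

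To compare $H_j$ with $H_{j-1}$, condition on $x_{<j}$ and on all arguments of $r$ except the $j$th. Write $r(u)$ for the message when that argument is $u$. The conditional difference is
$$\sum_{u=\pm1}\operatorname{Cov}\big(g^j_{w,h,r(u)}(x_j),\mathbb 1(\tilde y_j=u)\big)=\sum_{u=\pm1}\frac{u\delta_i}{2}\operatorname{cov}_D\big(g^j_{w,h,r(u)}\big)\le\max_r\big|\operatorname{cov}_D(g^j_{w,h,r})\big|.$$

Let $\gamma_i(w)\ge0$ be the largest possible increase in expected payment at coin $w$. Summing over $h$ and $j$ and applying Cauchy–Schwarz gives
$$\gamma_i(w)^2\le2^bt\,R_i(w),\qquad R_i(w):=\sum_{h,j,r}\mathbb E_{x_{<j}}\big[\operatorname{cov}_D(g^j_{w,h,r})^2\big].$$

Now collect these functions, for all workers, into one Hilbert-space-valued map $\phi$. It has a component for each $(i,h,j,r)$. At the point $x$, this component is the function $(w,x_{<j})\mapsto g^j_{w,h,r}(x)$, viewed as an element of $L^2$ of the law of $(\omega_i,x_{<j})$. The map does not depend on $D$, and
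$$\|\phi(x)\|^2\le t|M|\sum_iB_i^2,\qquad\|\operatorname{cov}_D(\phi)\|^2=\sum_i\mathbb E R_i(\omega_i).$$

By the definition of $\kappa$, which is positive, some $D\in\mathcal D$ has $\|\operatorname{cov}_D(\phi)\|^2\le4\kappa^2t|M|\sum_iB_i^2$. For this $D$,
$$\sum_i\mathbb E[\gamma_i(\omega_i)^2]\le G^2,$$
which proves the first claim.

With a common coin, Markov's inequality shows that $\gamma_i\le c$ for all $i$ with probability at least $1-G^2/c^2$. If also $b=0$, no deviation involving effort is then profitable. Deviations without effort are unprofitable by the choice of $\pi$. ∎

For an example, let $x=(x^{(1)},x^{(2)})$ be uniform on $\{\pm1\}^{2\ell}$. For each nonconstant parity $\chi$ on $\ell$ bits, let
$$f_\chi(x)=\max\{\chi(x^{(1)}),\chi(x^{(2)})\}=\tfrac12\Big(1+\chi(x^{(1)})+\chi(x^{(2)})-\chi(x^{(1)})\chi(x^{(2)})\Big).$$
These $2^\ell-1$ functions have mean $1/2$ and are pairwise uncorrelated. The distributions with $y=f_\chi(x)$ are admissible with $\beta=1/2$, $\Delta=3/4$ and $d\le\ell$. Lemma 3.2 gives $\kappa=O(2^{-\ell/2})$.

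**Corollary 6.2.** *Suppose that, for every distribution in this family, every profile without effort leaves some worker a gain of at least $c/32$. Then*
$$2^b\,|M|\,t^2\sum_iB_i^2=\Omega(c^2\,2^\ell).$$

In particular, suppose that $N$, $t$, $|M|$ and every $B_i/c$ are polynomial in $\ell$. Then briefings must carry $\Omega(\ell)$ bits that depend on the features. Theorem 4.1 matches this bound, since its briefings have $O(\ell)$ bits.

## 7 A SIMPLE CONFIDENTIAL MECHANISM

We now match Theorem 6.1 when nothing is disclosed. Fix a family $\mathcal D$ of admissible distributions with a common marginal. Choose $\phi:\mathcal X\to\mathbb R^q$ with $\|\phi(x)\|\le1$ and $\|\operatorname{cov}_D(\phi)\|\ge\kappa/2$ for all $D\in\mathcal D$. Put $\Lambda=\sqrt{2\ln(512/\kappa)}$.

> **MECHANISM 4: A random test**
>
> Brief the team with a uniform $\xi\in\{\pm1\}^q$. Let $Z(x)=\langle\xi,\phi(x)\rangle$, and let $\bar Z$ be $Z$ clipped to $[-\Lambda,\Lambda]$. Member $i$'s starter reference is $\rho_i(\bar Z/\Lambda)$.

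**Theorem 7.1.** *With this starter, Mechanism 1 is confidential and has all the properties in Theorem 4.5. It assigns $O(d)$ tasks twice. There are $O(d)$ workers whose payments can be as large as*
$$O\!\left(\frac{c\sqrt{\log(2/\kappa)}}{\kappa}\right),$$
*and all other payments are $O(c)$.*

*Proof.* The variable $\operatorname{cov}_D(Z)=\langle\xi,\operatorname{cov}_D(\phi)\rangle$ is symmetric, has variance $\sigma^2\ge\kappa^2/4$, and has fourth moment at most $3\sigma^4$. By Paley–Zygmund and symmetry, it is at least $\sigma/2\ge\kappa/4$ with probability at least $3/32$.

For each $x$, Hoeffding's inequality gives
$$\mathbb E_\xi|Z(x)-\bar Z(x)|\le\int_\Lambda^\infty2e^{-u^2/2}\,du\le\kappa/256.$$
Hence $\mathbb E_\xi|\operatorname{cov}_D(Z-\bar Z)|\le\kappa/128$. By Markov's inequality, this covariance exceeds $\kappa/8$ in absolute value with probability at most $1/16$.

So $\operatorname{cov}_D(\bar Z)\ge\kappa/8$ with probability at least $1/32$. Mechanism 4 is therefore a $\tau$-starter with $\tau=\min\{\Delta/4,\ \kappa/(24\Lambda)\}$. Lemma 3.2(a) gives $\log(1/\tau)=O(d)$, and Theorem 4.5 applies with $J=O(d)$. ∎

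Consider confidential mechanisms with finitely many briefings, one reported label per worker, and $N=\Theta(d)$ workers for a large enough constant. By Theorems 6.1 and 7.1, the smallest maximum payment that excludes shirking by a margin of $c/32$ lies between
$$\Omega\!\left(\frac{c}{\kappa\sqrt d}\right)\quad\text{and}\quad O\!\left(\frac{c\sqrt d}{\kappa}\right).$$

This price is due to uniqueness alone. With no briefings, starter reference zero and $\tau=\Delta/4$, the second-round argument of Theorem 4.5 still makes diligence a strict equilibrium, with payments $O(c)$.

The price is also rarely paid. The principal must be able to promise the large rewards, but her expected payment in equilibrium remains $O(c)$ per worker.

## 8 WORKERS WHO DO NOT KNOW THE DISTRIBUTION

Suppose workers have only a common prior $\nu$ over admissible distributions with marginal $\mu$. Let $\eta_\nu(x)=\mathbb E_{D\sim\nu}[\eta_D(x)]$ be their prior expectation of the label of $x$. The principal knows neither $\nu$ nor $\mu$.

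**Theorem 8.1.**

*(a) One mechanism has the guarantees of Theorem 4.1 for every prior with $\operatorname{Var}_\mu(\eta_\nu)\ge\Delta^2$.*

*(b) If $\eta_\nu$ is constant, every mechanism with one task per worker and finitely many briefings and messages has a BNE without effort.*

*Proof.* (a) Use the two lists, with $\tau$ and $B_0$ as before, and choose $J$ for $\zeta=\tau\Delta/32$. Always pay team members the starter payment. In addition, pay every worker with stake $B_2=16B_0/\Delta$ and reference $\rho_i(\hat f)$, using reference zero if the learner returns nothing. The incentives of the two payments add.

For each $D$ and any strategies, Lemma 4.4(a) shows that the second payment has incentive at least $-\zeta B_2=-B_0\tau/2$. When the hypothesis of Lemma 4.4(b) holds, its incentive is at least $B_2(\Delta/4-2\zeta)\ge3B_0$.

The lists are independent of $D$. The proof of Lemma 4.6, applied to $\eta_\nu$, shows that with probability at least $1/32$ the starter's edge, averaged over $\nu$, is at least $\tau$. At these briefings the total incentive is at least $B_0\tau/2=4c/\delta$, so diligence is dominant. In the second round, every total incentive is at least $3B_0-B_0\ge4c/\delta$.

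(b) Take an equilibrium of the finite game in which effort is forbidden. Since $\eta_\nu$ is constant, a worker's observation is independent of the features, the briefings and the others' messages, taken jointly. Effort therefore cannot raise his expected payment. ∎

Part (b) covers tasks that are identical a priori, the usual assumption in peer prediction. Differences between tasks are what make it possible to remove the uninformative equilibrium.

## 9 DISCUSSIONS AND CONCLUSION

In the model of [14] with a known majority label, a learnable relation between features and labels is enough to remove every bad equilibrium. With a little disclosure, the cost is a constant factor in payments and $O(d)$ re-assigned tasks. Without disclosure, the rewards that must be offered are determined by statistical query complexity.

Two assumptions cannot simply be dropped. If both a distribution and its mirror image under $y\mapsto-y$ are permitted, then flipping every report is an equilibrium of any mechanism that is truthful for both [13]. If workers can read their tasks' features in full, an observation tells them nothing further about their pay when the others shirk, and the argument of Theorem 8.1(b) applies. Our model also excludes cheap signals shared by the workers on a task [7].

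We have counted workers and money, and have not bounded the time needed for empirical risk minimization. Our constants are large. Larger label sets, workers who see part of the features, and the remaining factor $O(d)$ in the confidential case are left open.
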